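# Conditional Locality Theorems for Massively Parallel Computation and Density-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

With sublinear memory per machine, the fastest massively parallel computation (MPC) algorithms for densest subgraph and $k$-core decomposition work by collecting neighborhoods, although the model allows arbitrary global communication. We prove locality theorems that apply to all algorithms with $n^\delta$ memory per machine, even when the output is one bit. They assume the 1-vs-2 cycles conjecture, for non-uniform algorithms with polynomially many machines.

First, an $\alpha$-approximation of the maximum density requires $\Omega(\log(\log n/\log\alpha))$ rounds. This is an instance of a general bound for graph classes closed under induced subgraphs and disjoint unions. Second, on bounded-degree graphs we characterize which such classes can be recognized, and which additive parameters can be estimated, in $O(1)$ rounds. For these parameters, constantly many rounds achieve the same optimal additive error as constantly many queries. Third, for fixed $d\ge3$, no two $d$-regular $n$-vertex graphs of girth at least $g$ can be distinguished in $o(\log g)$ rounds. In particular, telling one expander from two takes $\Theta(\log\log n)$ rounds.

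## 1. Introduction

Dense regions of a network are commonly located by computing a densest subgraph or a $k$-core decomposition. Ghaffari, Lattanzi, and Mitrović (2019) approximated these within factors $1+\varepsilon$ and $2+\varepsilon$, respectively, in $\tilde O(\sqrt{\log n})$ rounds on machines with sublinear memory. Later work reached $\mathrm{poly}(\log\log n)$ rounds for coarser approximations of coreness and of low out-degree orientations (Ghaffari & Grunau, 2025; Mitrović et al., 2026).

All these algorithms use *graph exponentiation*, which collects neighborhoods of radius $\ell$ in $O(\log\ell)$ rounds (Lenzen & Wattenhofer, 2010). A dense graph can look like a tree up to logarithmic radius, so this method stops at $\log\log n$ rounds. However, machines can also sort, sketch, sample and aggregate over the whole input. Could these operations reveal in $O(1)$ rounds whether a network has a dense region? More generally, what can a fast algorithm learn about a graph beyond its neighborhoods?

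The published framework for transferring locality lower bounds to MPC does not address these questions. It applies to *component-stable* algorithms, whose output in one component ignores the other components (Ghaffari, Kuhn, & Uitto, 2019). An estimate of the maximum density depends on all components. Moreover, unstable algorithms are known to beat some of the bounds for stable ones (Czumaj et al., 2021).

**The MPC model.** Fix $\delta\in(0,1)$. The edges of an $n$-vertex graph are spread over $\mathrm{poly}(n)$ machines, each holding $O(n^\delta)$ words. In a round, each machine performs an arbitrary local computation, then sends and receives $O(n^\delta)$ words. Algorithms may be randomized and non-uniform, meaning that the programs can depend on $n$. They must be correct with probability $2/3$.

An unconditional super-constant lower bound for a polynomial-time problem in this model would separate $\mathsf{NC}^1$ from $\mathsf P$ (Roughgarden et al., 2018). We therefore use the standard hypothesis of the area (see Coy & Czumaj, 2022), read in the model above.

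**Cycle conjecture.** *For every constant $\delta'<1$, no algorithm with $O(m^{\delta'})$ memory per machine and $\mathrm{poly}(m)$ machines distinguishes one $m$-cycle from two $(m/2)$-cycles with high probability in $o(\log m)$ rounds.*

As in the conjecture, "requires $\Omega(h)$ rounds" means that no algorithm uses $o(h)$ rounds.

### 1.1. Our Contributions

**Densest subgraph and $k$-core decomposition.** Our first result shows that even a very rough estimate of the density needs $\Omega(\log\log n)$ rounds.

**Theorem 1.** *Assume the cycle conjecture, and let $2\le\alpha\le n^{o(1)}$. Distinguishing forests from graphs with a $(2\lceil\alpha\rceil+2)$-regular subgraph requires $\Omega(\log(\log n/\log\alpha))$ rounds, even for maximum degree $O(\alpha)$. The same bound holds for $\alpha$-approximating the maximum density, the degeneracy, the arboricity, a densest subgraph, the coreness values, or a minimum out-degree orientation.*

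The bound is $\Omega(\log\log n)$ for every $\alpha\le 2^{\log^{0.99}n}$. Under the conjecture, the $\mathrm{poly}(\log\log n)$ round complexities above are therefore optimal up to the exponent. For coreness with $\alpha\ge3$ and maximum degree $\alpha^{O(1)}$, the bound is tight up to a constant factor.

**A general lower bound.** Call a graph class *closed* if it is closed under induced subgraphs and disjoint unions. Examples are the graphs of density at most $D$, the graphs with empty $k$-core, and the $k$-colorable graphs. Graph exponentiation can reject a graph by finding a ball outside the class. The next theorem says that a fast algorithm needs such a ball to exist.

**Theorem 2.** *Assume the cycle conjecture, and let $\kappa=(1-\delta)/10$. Let $\mathcal P$ be a closed class. For each large $n$, let $G_n$ be a nonempty graph on at most $n^\kappa$ vertices, all of whose balls of radius $\ell(n)\le n$ belong to $\mathcal P$. Then distinguishing $n$-vertex graphs in $\mathcal P$ from those containing $G_n$ as a union of components requires $\Omega(\log\ell)$ rounds. This holds even for inputs whose maximum degree is at most that of $G_n$.*

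**Constant-round algorithms.** A real graph parameter $f$ is *additive* if $f(G\sqcup H)=f(G)+f(H)$ and $|f(G)|=O(|V(G)|)$. Examples include the size of the $k$-core, the optimal correlation clustering cost, the maximum cut and the independence number.

**Theorem 3.** *Assume the cycle conjecture. Fix $d$ and consider only graphs of maximum degree at most $d$.*

*(A) A closed class can be recognized in $O(1)$ rounds if and only if it is defined by finitely many forbidden induced subgraphs.*

*(B) Let $L\le U$ be additive parameters, and suppose an $O(1)$-round algorithm outputs a number in $[L(G),U(G)]$. Then there are a radius $\ell$ and a real function $\lambda$ of rooted radius-$\ell$ balls such that, for every $G$,*
$$L(G)\le\sum_{v\in V(G)}\lambda\big(B_G(v)\big)\le U(G),$$
*where $B_G(v)$ is the radius-$\ell$ ball around $v$.*

*(C) For an additive parameter $f$, the infimum of the $\varepsilon$ for which $f$ can be estimated within $\pm\varepsilon n$ is the same for $O(1)$-round MPC algorithms and for algorithms that make $O(1)$ adjacency-list queries.*

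In (C), polynomially many machines that read the whole graph and compute without limit do no better than one machine that inspects constantly many vertices. Every constant-query impossibility result for such a parameter thus becomes a conditional MPC lower bound.

**Regular graphs.** The conjecture concerns one particular pair of 2-regular graphs. We show that it implies its own analogue for every pair of regular graphs of high girth. Call a set of integers *dense* if it meets $[x,2x]$ for all large $x$.

**Theorem 4.** *Assume the cycle conjecture and fix $d\ge3$. For $n$ in a dense set, let $G_n$ and $G'_n$ be any $d$-regular $n$-vertex graphs of girth at least $g(n)$. Distinguishing randomly labeled copies of $G_n$ and $G'_n$, even with inverse-polynomial advantage, requires $\Omega(\log g)$ rounds. In particular, deciding whether the input is one 6-regular Ramanujan graph or the disjoint union of two requires $\Omega(\log\log n)$ rounds.*

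Two disjoint expanders are as clearly clustered as a sparse network can be. Assadi et al. (2019) find such clusters in $O(\log\log n)$ rounds, and Theorem 4 shows that this is conditionally optimal.

### 1.2. Related Work

Approximating coreness within a factor below 2 is $\mathsf P$-hard (Anderson & Mayr, 1984), and Blin et al. (2026) give distributed lower bounds in that range. In MPC, that range is easily seen to be conditionally hard, because cycles and paths have coreness 2 and 1. Theorem 1 concerns arbitrarily large factors. We know of no published super-constant lower bound for estimating the maximum density within such factors.

Nanongkai & Scquizzato (2022) relate the conjecture to logspace-complete problems. Behnezhad et al. (2019) and Coy & Czumaj (2022) derive diameter-dependent lower bounds for connectivity, without an expansion promise.

Our reduction builds on two earlier ideas. Ghaffari, Kuhn, and Uitto (2019) thread a connectivity instance through the distance layers of a graph. Anderson et al. (2012) encode parity by crossing the layers of isomorphic neighborhoods, and deduce a locality theorem for $\mathsf{AC}^0$ queries. Parity is easy in MPC, so we instead encode products of permutations on polynomially many points (cf. Cook & McKenzie, 1987).

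We also use commutators as in Barrington (1989) and the hybrid argument (Goldwasser & Micali, 1984). Counting ball types and switching edges with equal neighborhoods are classical in model theory (Hanf, 1965; Fagin et al., 1995). Comparing trees with graphs of high girth is classical in distributed computing (Linial, 1992). The new step is to connect graphs with very different global structure by polynomially many undetectable changes.

## 2. Preliminaries

We write $|G|$ for the number of vertices of $G$, $G\sqcup H$ for disjoint union, and $tG$ for $t$ disjoint copies of $G$. When the radius $\ell$ is clear, $B_G(v)$ is the subgraph induced by the vertices within distance $\ell$ of $v$, rooted at $v$. Permutations compose from right to left, and $(a\ a)$ is the identity. Throughout, $n$ is large and
$$\kappa=(1-\delta)/10,\qquad w=\lceil n^{1-5\kappa}\rceil=\lceil n^{(1+\delta)/2}\rceil .$$

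**Density and coreness.** The density of a nonempty vertex set $S$ is $|E(S)|/|S|$. The coreness of $v$ is the largest $k$ such that $v$ lies in a subgraph of minimum degree at least $k$. The degeneracy is the largest coreness. An $\alpha$-approximation has one-sided multiplicative error at most $\alpha$.

**Primitives.** Sorting, aggregation, copying and table lookup on $\mathrm{poly}(n)$ items take $O(1)$ rounds (Goodrich et al., 2011). We may run an algorithm on inputs that violate its promise. To do so, we check all machine loads before each round, and reject if a load or the round bound would be exceeded. This costs a constant factor in rounds.

**Separation.** Let $\mathcal A$ be an algorithm that accepts or rejects. Name the vertices of a graph $X$ by a uniformly random bijection to $[n]$, sort the edges, and distribute them in that order. Let $p(X)$ be the probability that $\mathcal A$ accepts this input. It depends only on the isomorphism type of $X$.

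Given pairs $(X_n,X'_n)$ indexed by a dense set, $\mathcal A$ *separates* them if $|p(X_n)-p(X'_n)|\ge n^{-c}$ for some constant $c$ and all large $n$ in the set.

## 3. Changes That Fast Algorithms Cannot Detect

This section develops the tool behind all four theorems.

**Intuition.** Suppose a graph contains many identical long corridors. Permute the connections among the corridors at every layer. Up to isomorphism, the result depends only on the product of the permutations, and it can be built without computing that product. An algorithm whose acceptance probability depends on the product, even slightly, can therefore multiply many permutations at once. That would solve the cycle problem too quickly.

One such change barely affects the density. Since inverse-polynomial dependence suffices for the argument, we can afford polynomially many changes. The intermediate graphs need not satisfy any promise.

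### 3.1. Corridors and Moves

Let $\ell\ge3$. A *corridor* in $X$ is a sequence of disjoint, possibly empty, vertex sets $C_1,\dots,C_\ell$ with the following property: for $1<i<\ell$, all neighbors of $C_i$ lie in $C_{i-1}\cup C_i\cup C_{i+1}$. The layers $C_2,\dots,C_{\ell-1}$ are *inner*. The edges of the corridor are those with an endpoint in an inner layer.

A *bundle* consists of $w$ corridors, each identified with a common template by an isomorphism that preserves layers and corridor edges. The corridors must be vertex-disjoint, except that their first layers may overlap one another. We write $(x,j)$ for the copy of template vertex $x$ in corridor $j$.

For permutations $\pi_1,\dots,\pi_{\ell-1}$ of $[w]$, define $X[\pi_1,\dots,\pi_{\ell-1}]$ as follows. For each template edge $xy$ with $x$ in layer $i$ and $y$ in layer $i+1$, and each $j$, replace
$$\{(x,j),(y,j)\}\quad\text{by}\quad\{(x,j),(y,\pi_i(j))\}.$$
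All other edges remain. Put $X^\pi=X[\pi,\mathrm{id},\dots,\mathrm{id}]$.

**Observation 5.** *$X[\pi_1,\dots,\pi_{\ell-1}]$ is isomorphic to $X^{\pi_{\ell-1}\cdots\pi_1}$.*

*Proof.* Let $\sigma_i=\pi_{\ell-1}\cdots\pi_i$ and $\sigma_\ell=\mathrm{id}$. In each inner layer $i$, rename $(x,j)$ as $(x,\sigma_i(j))$. This preserves the edges within the layer. Since $\sigma_{i+1}\pi_i=\sigma_i$, edges between layers $i\ge2$ and $i+1$ now join equal indices. Edges between layers 1 and 2 join index $j$ to $\sigma_1(j)$. No other edge touches a renamed vertex. □

Two $n$-vertex graphs differ by an *$\ell$-move* if one of them, $X$, has a bundle such that the other is isomorphic to $X^\pi$ for an even permutation $\pi$.

**Lemma 6.** *Assume the cycle conjecture. For $n$ in a dense set, let $X_n$ and $X'_n$ be joined by at most $n^2$ $\ell(n)$-moves, where $3\le\ell(n)\le n$. Then no algorithm separates them in $o(\log\ell)$ rounds.*

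The rest of this section proves the lemma.

### 3.2. The Main Reduction

Suppose $\mathcal A$ separates the pairs with advantage $n^{-c}$ in $r=o(\log\ell)$ rounds. As $r\ge1$, we have $\ell\to\infty$.

Every even permutation of $[w]$ is a product of at most $w\le n$ three-cycles. By the triangle inequality, there are a graph $Z$ with a bundle, a permutation $\sigma$ and a three-cycle $\theta$ such that
$$|p(Z^{\theta\sigma})-p(Z^\sigma)|\ge\eta:=n^{-c-3}.$$
Put $u=w-1$ and $v=w$. All three-cycles are conjugate, so we may number the corridors so that $\theta=((1\ u)(1\ v))^2$. The graph $Z$, its bundle, $\sigma$ and the two probabilities depend only on $n$, and we build them into the program.

Let $k=\lfloor(\ell-14)/4\rfloor$. Algorithm 1 multiplies $k$ permutations.

> **Input:** tables of permutations $\rho_1,\dots,\rho_k$ of $[w]$ that fix $u$ and $v$
>
> **Output:** the table of $\rho=\rho_k\cdots\rho_1$
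>
> For all $a,b\in[w-2]$ in parallel:
>
> 1. Let $\varphi$ be the unevaluated word $(1\ b)\,\rho_k\cdots\rho_1\,(1\ a)$.
> 2. Expand $\big(\varphi\,(1\ u)\,\varphi^{-1}\,(1\ v)\big)^2\sigma$ into its $4k+13$ factors. Pad with identities to get a word $\pi_{\ell-1}\cdots\pi_1$.
> 3. Run $\mathcal A$ independently on $\Theta(\eta^{-2}\log n)$ randomly named copies of $Z[\pi_1,\dots,\pi_{\ell-1}]$.
> 4. Declare $\rho(a)=b$ if the accepting fraction is closer to $p(Z^{\theta\sigma})$ than to $p(Z^\sigma)$.
>
> **Algorithm 1:** Multiplying permutations with the help of $\mathcal A$

We have $\varphi(1)=1$ exactly when $\rho(a)=b$. Also, $\varphi\,(1\ u)\,\varphi^{-1}=(\varphi(1)\ u)$. If $\varphi(1)\ne1$, this transposition is disjoint from $(1\ v)$, so the word in Step 2 evaluates to $\sigma$. If $\varphi(1)=1$, the word evaluates to $\theta\sigma$.

By Observation 5, the graph in Step 3 is isomorphic to $Z^{\theta\sigma}$ when $\rho(a)=b$, and to $Z^\sigma$ otherwise. By Hoeffding's inequality and a union bound, the whole table is correct with probability at least $1-n^{-3}$.

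**Solving the cycle problem.** Given an instance on $m$ vertices, take the least $n$ in the dense set with $w\ge2m+2$. Then $n=\Theta(m^{2/(1+\delta)})$.

Number the $2m$ directed edges by sorting. Let $\tau$ map $(x,y)$ to $(y,z)$, where $z$ is the other neighbor of $y$, and let it fix the remaining points of $[w]$. The orbit of a directed edge has the length of its cycle. Hence the input has two cycles exactly when $\tau^{m/2}(1)=1$.

Write $m/2$ in base $q=\lfloor k/2\rfloor$. For $0\le e'<q$, the permutation $\tau^{qe+e'}=(\tau^e)^q\tau^{e'}$ is a product of at most $k$ copies of $\tau^e$ and $\tau$. Horner's rule therefore computes $\tau^{m/2}$ with $O(\log n/\log\ell)$ calls to Algorithm 1. With high probability all calls succeed.

### 3.3. MPC Implementation

Inverse tables are obtained by sorting. Each edge in Step 3 comes from a fixed edge of $Z$ by at most one table lookup. Random names are obtained by sorting random keys of $O(\log n)$ bits. We take the keys long enough that ties have probability at most $\eta/10$ per run, which the test in Step 4 tolerates.

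There are polynomially many runs of $\mathcal A$, all in parallel. So Algorithm 1 takes $O(r)$ rounds, with a constant independent of $\ell$ and $Z$.

The cycle problem is thus solved in $O(r\log n/\log\ell)=o(\log m)$ rounds on $\mathrm{poly}(m)$ machines. Each machine has memory $O(n^\delta)=O(m^{2\delta/(1+\delta)})$, and $2\delta/(1+\delta)<1$. This contradicts the conjecture and proves Lemma 6. □

## 4. Lower Bounds for Densest Subgraph and Coreness

We now prove Theorems 2 and 1.

**Intuition.** We peel a graph one vertex at a time. Instead of discarding the peeled vertex, we transplant it into a spare copy of its neighborhood, which takes one move. When the last vertex is gone, only local pieces remain.

### 4.1. Peeling by Moves

In the next two lemmas, $Q$ is any graph that brings the total number of vertices to $n$.

**Lemma 7.** *Let $v$ be a vertex of a graph $H$, and let $B=B_H(v)$. Then*
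$$H\sqcup(w-1)(B-v)\sqcup Q\qquad\text{and}\qquad(H-v)\sqcup B\sqcup(w-2)(B-v)\sqcup Q$$
*differ by an $\ell$-move.*

*Proof.* For $1\le i\le\ell$, let $C_i$ be the set of vertices at distance $i$ from $v$ in $H$. These sets form a corridor in $H$. Their copies form an isomorphic corridor in each copy of $B-v$. This gives a bundle, in which we number the corridor of $H$ first.

Apply the even permutation $(1\ 2)(3\ 4)$. The vertex $v$ and the first layer in $H$ become attached to layers $2,\dots,\ell$ of corridor 2, forming a copy of $B$. The first layer of corridor 2 becomes attached to the rest of $H$, forming a copy of $H-v$. Corridors 3 and 4 again form two copies of $B-v$. □

For a linear order $\prec$ on $V(G)$, let $B(v,\prec)$ be the radius-$\ell$ ball around $v$ in the subgraph induced by $v$ and all later vertices. Define
$$P^+_\prec=\bigsqcup_{v}B(v,\prec),\qquad P^-_\prec=\bigsqcup_v\big(B(v,\prec)-v\big).$$

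**Lemma 8.** *The graphs $G\sqcup wP^-_\prec\sqcup Q$ and $P^+_\prec\sqcup(w-1)P^-_\prec\sqcup Q$ are joined by $|G|$ $\ell$-moves.*

*Proof.* Apply Lemma 7 to the vertices in the order $\prec$, with $H$ the part of $G$ that remains. The step for $v$ removes $v$ from $H$ and replaces one of the $w$ copies of $B(v,\prec)-v$ by $B(v,\prec)$. □

### 4.2. The Main Lower Bounds

*Proof of Theorem 2.* We may assume $\ell\to\infty$, since otherwise no algorithm has $o(\log\ell)$ rounds. Fix any order on $G_n$. The graph $G_n\sqcup wP^-_\prec$ has at most $n^\kappa+wn^{2\kappa}\le n$ vertices. Let $Q$ consist of isolated vertices, and consider the two graphs of Lemma 8.

The first contains $G_n$ as a union of components. The second is a disjoint union of induced subgraphs of balls of $G_n$, so it belongs to $\mathcal P$. Neither has larger maximum degree than $G_n$. A correct algorithm separates them with advantage $1/3$, and Lemma 6 applies. □

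*Proof of Theorem 1.* For $d\ge4$ and $g\ge3$, there is a $d$-regular graph of girth at least $g$ with at most $d^g$ vertices (Erdős & Sachs, 1963). Take
$$d=2\lceil\alpha\rceil+2,\qquad \ell=\lfloor\tfrac{\kappa}{2}\log_d n\rfloor-1,\qquad g=2\ell+2.$$
The resulting graph has at most $n^\kappa$ vertices, and its radius-$\ell$ balls are trees. Theorem 2, with $\mathcal P$ the class of forests, gives the first claim.

In a forest, the maximum density, degeneracy, arboricity and optimal out-degree are all at most 1. In a graph with a $d$-regular subgraph, they are all at least $d/2>\alpha$. An $\alpha$-approximation of any of them thus distinguishes the two cases. Finally, the density of a given set, the largest coreness label and the largest out-degree of a given orientation are computable in $O(1)$ rounds. □

**Tightness.** The standard peeling algorithm matches the bound for coreness when $\alpha\ge3$ and the maximum degree is $\Delta\le\alpha^{O(1)}$. For each integer $0\le k\le\Delta$ in parallel, repeatedly delete all vertices of current degree at most $\alpha k$.

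Let $S$ be the set of surviving vertices of coreness at most $k$. In a degeneracy order, every surviving edge incident to $S$ has its earlier endpoint in $S$, so there are at most $k|S|$ such edges. Hence at most $2|S|/\alpha$ vertices of $S$ survive the next iteration, and $S$ is empty after $T=O(\log n/\log\alpha)$ iterations. No vertex of coreness above $\alpha k$ is ever deleted. Labeling each vertex by $\alpha k$, for the least $k$ that deletes it within $T$ iterations, gives an $\alpha$-approximation.

Split the $T$ iterations into $O(1)$ batches, each short enough that balls of that radius have $O(n^{\delta/2})$ edges. Graph exponentiation simulates each batch in $O(\log T)$ rounds.

## 5. Constant-Round Algorithms on Bounded-Degree Graphs

This section proves Theorem 3. All graphs have maximum degree at most $d$. The *$\ell$-census* $c(G)$ records, for each isomorphism type of rooted radius-$\ell$ ball, the number of vertices with that ball. It is an integer vector whose dimension depends only on $d$ and $\ell$.

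**Intuition.** Peeling in a fixed order produces pieces that depend on the order. Peeling one copy of the graph in every possible order produces pieces that depend only on the census. We can therefore take one graph apart and reassemble it as any other graph with the same census. Linear programming duality then turns this indistinguishability into a local formula.

### 5.1. Graphs with the Same Census

**Lemma 9.** *Fix $\ell\ge3$ and nonempty graphs $G,G'$ with the same $\ell$-census. For all large $n$, there are an integer $t$ and a graph $Q$ with $o(n)$ vertices such that $tG\sqcup Q$ and $tG'\sqcup Q$ have $n$ vertices and are joined by at most $2n$ $\ell$-moves.*

*Proof.* Let $s=|G|=|G'|$. Put $P^\pm=\bigsqcup_\prec P^\pm_\prec$, where the union is over all $s!$ orders of $V(G)$.

The rooted graph $B(v,\prec)$ is determined by $B_G(v)$ and the restriction of $\prec$ to that ball. Each such restriction arises from exactly $s!/|B_G(v)|!$ orders. Hence the isomorphism types of $P^+$ and $P^-$ depend only on the census, and are the same for $G'$.

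Apply Lemma 8 once for each order. In the presence of any further components, $s\cdot s!$ moves lead from $s!\,G\sqcup wP^-$ to $P^+\sqcup(w-1)P^-$. The corresponding moves for $G'$, in reverse, lead on to $s!\,G'\sqcup wP^-$. The auxiliary graph $wP^-$ is restored, so it can be used again.

Let $Q$ consist of $wP^-$ and fewer than $s\cdot s!$ isolated vertices, chosen so that $s\cdot s!$ divides $n-|Q|$. Then $|Q|=O(w)=o(n)$. Set $t=(n-|Q|)/s$, and convert the $t$ copies of $G$ in groups of $s!$. This takes $2ts\le2n$ moves. □

### 5.2. The Characterization

*Proof of (A).* Consider the graphs outside the class that are minimal under taking induced subgraphs. They are connected, because the class is closed under disjoint unions. If there are finitely many, inspecting balls of constant radius decides membership in $O(1)$ rounds.

Suppose there are infinitely many. For every $\ell$, one of them has more vertices than any radius-$\ell$ ball of maximum degree $d$. All its balls are then proper induced subgraphs, so they lie in the class. Theorem 2 therefore applies with some $\ell(n)\to\infty$, and it rules out $O(1)$ rounds. □

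*Proof of (B).* We first show that some $\ell$ satisfies
$$c(G)=c(G')\quad\Longrightarrow\quad L(G)\le U(G').\tag{1}$$
Suppose instead that each $\ell\ge3$ has a counterexample $G,G'$. For the graphs $X=tG\sqcup Q$ and $X'=tG'\sqcup Q$ of Lemma 9,
$$L(X)-U(X')=t\big(L(G)-U(G')\big)+L(Q)-U(Q).$$
For fixed $\ell$, the first term is positive and linear in $n$, and the rest is $o(n)$. So the lemma applies and $L(X)>U(X')$ for all $n$ from some $n_\ell$ on.

Choose the $n_\ell$ increasing, with $n_\ell\ge\ell$. For each $n$, use the pair belonging to $\ell(n)=\max\{\ell:n_\ell\le n\}$, and accept when the algorithm's output is at least $L(X)$. This separates the pairs with advantage $1/3$ in $O(1)=o(\log\ell(n))$ rounds, contrary to Lemma 6. So (1) holds for some $\ell$, which we now fix.

Let $\mathcal F$ be a finite family of graphs, and consider the linear system
$$L(G)\le\langle\lambda,c(G)\rangle\le U(G)\qquad(G\in\mathcal F).\tag{2}$$
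If it is infeasible, Farkas' lemma gives $a_G,b_G\ge0$ with
$$\sum a_Gc(G)=\sum b_Gc(G),\qquad\sum a_GL(G)>\sum b_GU(G).$$
The equality and the sign constraints define a rational polyhedral cone, in which rational points are dense. We may therefore take the multipliers rational and, after scaling, integral. Then $\bigsqcup a_GG$ and $\bigsqcup b_GG$ violate (1). Hence (2) is feasible for every finite $\mathcal F$.

Let $W$ be the span of all census vectors. Projecting $\lambda$ orthogonally onto $W$ preserves (2). Once $\mathcal F$ contains graphs whose census vectors span $W$, the solutions in $W$ form a nonempty compact set. By the finite intersection property, a single $\lambda$ satisfies (2) for all graphs. □

*Proof of (C).* Suppose $f$ can be estimated within $\pm\varepsilon n$ in $O(1)$ rounds. Apply (B) with $L(G)=f(G)-\varepsilon|G|$ and $U(G)=f(G)+\varepsilon|G|$. The function $\lambda$ takes finitely many values. For any $\varepsilon'>0$, exploring the balls of constantly many random vertices thus estimates $\sum_v\lambda(B_G(v))$ within $\pm\varepsilon'n$, and hence $f$ within $\pm(\varepsilon+\varepsilon')n$.

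Conversely, each adjacency-list query can be answered in $O(1)$ MPC rounds. □

## 6. Regular Graphs of High Girth

It remains to prove Theorem 4. We may assume $g\to\infty$. Set
$$\ell=\min\big\{\lfloor(g-1)/2\rfloor,\ \lfloor\tfrac\kappa2\log_{2d}n\rfloor\big\}.$$
Since $d\ge3$ forces $g=O(\log n)$, we have $\ell=\Theta(g)$. Call a cycle *short* if its length is at most $2\ell$. Loops and pairs of parallel edges count as short cycles. Neither input graph has a short cycle, and a ball of radius $2\ell$ has $O(n^\kappa)$ vertices.

**Intuition.** Here we cannot add spare components, so the corridors must come from the graph itself. We replace the edges of one graph by those of the other, one at a time. Loose ends are temporarily attached to distant edges, which keeps the graph regular and free of short cycles.

### 6.1. Switching Two Edges

Let $X$ be $d$-regular with no short cycle. A directed edge $(a,b)$ defines a corridor. Its first layer is $\{a\}$, and for $i\ge2$ its $i$-th layer is the set of vertices at distance $i-2$ from $b$ in $X-ab$. All these corridors are isomorphic. We call the union of layers $2,\dots,\ell$ the *tree* of $(a,b)$.

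**Lemma 10.** *Suppose the trees of $(a,b)$ and $(a',b')$ are disjoint and contain neither $a$ nor $a'$. Then replacing $ab,a'b'$ by $ab',a'b$ is an $\ell$-move.*

*Proof.* Greedily choose $w-3$ vertices at distance more than $2\ell$ from one another and from $a,a'$. This is possible because $wn^\kappa=o(n)$. Take one directed edge out of each chosen vertex, and a second one out of the last. Together with the two given edges, these define a bundle.

Exchange the two given corridors, and also the two corridors that start at the last chosen vertex. This permutation is even, and the second exchange leaves the graph unchanged. □

### 6.2. Completing Partial Graphs

Give each vertex of $[n]$ exactly $d$ half-edges. A *pairing* is a set of disjoint pairs of half-edges, viewed as a multigraph. Unpaired half-edges are *free*. A pairing is *good* if it has no short cycle and at most $n^{2\kappa}$ free half-edges.

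A set $F$ of edges of a good pairing $P$ is *remote* if its edges are at distance more than $2\ell$ from one another and from every vertex with a free half-edge. A remote set of size $\lfloor n^{2\kappa}\rfloor$ can be chosen greedily. It can also be kept at distance more than $2\ell$ from any given $O(n^{2\kappa})$ vertices, since only $O(n^{3\kappa})$ edges are ever excluded.

An *$F$-completion* of $P$ is a pairing of all half-edges that contains $P-F$ and does not pair two free half-edges of $P$ together. One exists whenever $2|F|$ is at least the number of free half-edges. Its edges outside $P-F$ are *new*, and the endpoints of the edges of $F$ are *ports*. Each port has exactly one new edge, and each new edge has a port as an endpoint. Moreover:

$(*)$ *In $P-F$, a port is at distance at least $2\ell$ from every other vertex that has a new edge.*

For the other endpoint of the same edge of $F$, this holds because $P$ has no short cycle. For all other vertices it holds because $F$ is remote. A cycle through a new edge must contain a path in $P-F$ from a port to another vertex with a new edge. By $(*)$, an $F$-completion therefore has no short cycle.

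A *completion* of $P$ is an $F$-completion for some remote $F$ with $|F|\le n^{2\kappa}$.

**Lemma 11.** *Let $P$ be good.*

*(A) Any two completions of $P$ are joined by $O(n^{2\kappa})$ $\ell$-moves.*

*(B) If $e\in P$ and $P-e$ is good, then some completion of $P$ and some completion of $P-e$ differ by an $\ell$-move.*

*Proof.* (A) First fix any remote $F$. Let $y,y'$ be ports with distinct new edges $ay$ and $a'y'$ in an $F$-completion. By $(*)$, the trees of $(a,y)$ and $(a',y')$ lie in $P-F$, are disjoint, and avoid $a$ and $a'$. By Lemma 10, exchanging the two ports in their new edges is a move. If $y$ and $y'$ share their new edge, exchanging them does nothing.

Permutations of the ports act transitively on $F$-completions: send the partners of the free half-edges to their desired partners, and the remaining pairs to the remaining pairs. So any two $F$-completions are joined by at most $2|F|$ moves.

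Now take completions that use sets $F$ and $F'$. Choose a remote $F''$ of size $\lfloor n^{2\kappa}\rfloor$ at distance more than $2\ell$ from both. Every $F$-completion and every $F''$-completion is an $(F\cup F'')$-completion, so they are joined by $O(n^{2\kappa})$ moves. The same holds for $F'$ and $F''$.

(B) Let $e=ab$. Choose a remote $F$ of size $\lfloor n^{2\kappa}\rfloor$ at distance more than $2\ell$ from $e$. It is also remote for $P-e$. There are more ports than free half-edges, so some $F$-completion of $P$ retains an edge $xy\in F$.

In this completion, $xy$ is at distance more than $2\ell$ from $e$, because any path from $xy$ needs more than $2\ell$ steps to reach $e$ or another new edge. By Lemma 10, replacing $ab,xy$ by $ay,xb$ is a move. The result is an $F$-completion of $P-e$. □

### 6.3. Connecting the Two Graphs

Represent $G_n$ by a pairing $M$. Represent $G'_n$, after a uniformly random renaming of its vertices, by a pairing $M'$. We bound the expected number of short cycles in the multigraph with all edges of both.

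Such a cycle, of length $k\le2\ell$, splits into $2s\ge2$ paths that come alternately from the two graphs. There are at most $2^k$ choices for the sequence of path lengths. Given the lengths, there are at most $n^{2s}d^k$ choices for the paths in their own graphs. The renaming must match $2s$ distinct endpoints in a prescribed way, which has probability at most $2n^{-2s}$ since $s=O(\log n)$. The expectation is thus at most
$$\sum_{k\le2\ell}2(2d)^k\le4n^\kappa .$$
Fix a renaming with at most this many short cycles, and let $D$ contain one edge from each.

On the set of half-edges, $M$ and $M'$ form disjoint alternating cycles $e_1,e'_1,\dots,e_k,e'_k$, with $e_i\in M$ and $e'_i\in M'$. Starting from $M$, process these cycles one at a time. Delete $e_1$. For $i=1,\dots,k-1$, delete $e_{i+1}$ and insert $e'_i$. Finally insert $e'_k$. This turns $M$ into $M'$ in $dn$ steps, with at most four free half-edges at any time.

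Omit the edges of $D$ from every pairing in this sequence. Precede the sequence by deleting the edges of $D$ from $M$ one at a time, and follow it by inserting those of $M'$ one at a time. Every resulting pairing has no short cycle and at most $4+2|D|\le n^{2\kappa}$ free half-edges, so it is good. Consecutive pairings differ in at most one edge.

The pairings $M$ and $M'$ are their own completions, with $F=\emptyset$. By Lemma 11 they are joined by $O(n^{1+2\kappa})\le n^2$ moves. Lemma 6 now gives the first claim of Theorem 4.

**One expander or two.** For every prime $q\equiv13\pmod{20}$, there is a connected 6-regular bipartite Ramanujan graph $H$ with $q(q^2-1)$ vertices and girth $\Omega(\log q)$ (Lubotzky et al., 1988). Every bipartite Ramanujan graph has a 2-lift that is again Ramanujan (Marcus et al., 2015), and lifting does not decrease girth. Compare this lift with $H\sqcup H$. The sizes $2q(q^2-1)$ form a dense set by the prime number theorem for arithmetic progressions. The first claim, with $g=\Omega(\log n)$, completes the proof of Theorem 4. □

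## 7. Conclusions

Under the cycle conjecture, detecting a dense region or telling one expander from two requires $\Omega(\log\log n)$ rounds with sublinear memory. On bounded-degree graphs, the same conjecture determines the power of constant-round algorithms for closed classes and additive parameters.

Two questions remain. Lemma 9 uses factorially many copies of a graph, and a polynomial version would give quantitative bounds for every pair of graphs with the same census. Our reduction also uses polynomial total memory. We do not know whether the results follow from the conjecture restricted to near-linear total memory.

## References

Anderson, M., van Melkebeek, D., Schweikardt, N., and Segoufin, L. Locality from circuit lower bounds. *SIAM Journal on Computing*, 2012.

Anderson, R. and Mayr, E. W. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.

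Assadi, S., Sun, X., and Weinstein, O. Massively parallel algorithms for finding well-connected components in sparse graphs. In *PODC*, 2019.

Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 1989.

Behnezhad, S., Dhulipala, L., Esfandiari, H., Łącki, J., and Mirrokni, V. Near-optimal massively parallel graph connectivity. In *FOCS*, 2019.

Blin, L., Couto, Y. S., Fernandes, C. G., Fraigniaud, P., Kiwi, M., Montealegre, P., and Rapaport, I. Lower bounds for the distributed computation of degeneracy and k-core. arXiv:2611.21511, 2026.

Cook, S. A. and McKenzie, P. Problems complete for deterministic logarithmic space. *Journal of Algorithms*, 1987.

Coy, S. and Czumaj, A. Deterministic massively parallel connectivity. In *STOC*, 2022.

Czumaj, A., Davies, P., and Parter, M. Component stability in low-space massively parallel computation. In *PODC*, 2021.

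Erdős, P. and Sachs, H. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg*, 1963.

Fagin, R., Stockmeyer, L. J., and Vardi, M. Y. On monadic NP vs. monadic co-NP. *Information and Computation*, 1995.

Ghaffari, M. and Grunau, C. Density-dependent graph orientation and coloring in scalable MPC. In *PODC*, 2025. arXiv:2603.10639.

Ghaffari, M., Kuhn, F., and Uitto, J. Conditional hardness results for massively parallel computation from distributed lower bounds. In *FOCS*, 2019.

Ghaffari, M., Lattanzi, S., and Mitrović, S. Improved parallel algorithms for density-based network clustering. In *ICML*, 2019.

Goldwasser, S. and Micali, S. Probabilistic encryption. *Journal of Computer and System Sciences*, 1984.

Goodrich, M. T., Sitchinava, N., and Zhang, Q. Sorting, searching, and simulation in the MapReduce framework. In *ISAAC*, 2011.

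Hanf, W. Model-theoretic methods in the study of elementary logic. In *The Theory of Models*, 1965.

Lenzen, C. and Wattenhofer, R. Brief announcement: Exponential speed-up of local algorithms using non-local communication. In *PODC*, 2010.

Linial, N. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 1992.

Lubotzky, A., Phillips, R., and Sarnak, P. Ramanujan graphs. *Combinatorica*, 1988.

Marcus, A. W., Spielman, D. A., and Srivastava, N. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 2015.

Mitrović, S., Pan, T., and Sheu, W.-H. Fixed-threshold peeling in sublinear MPC: Round-approximation tradeoffs and applications. arXiv:2608.10135, 2026.

Nanongkai, D. and Scquizzato, M. Equivalence classes and conditional hardness in massively parallel computations. *Distributed Computing*, 2022.

Roughgarden, T., Vassilvitskii, S., and Wang, J. R. Shuffles and circuits (on lower bounds for modern parallel computation). *Journal of the ACM*, 2018.
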